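# A short proof of strong Stackelberg equilibrium in stochastic games with myopic follower strategies

Claude

*Autonomous unpublished manuscript*

**Abstract—Bucarey, Ordóñez, Della Vecchia and Jean-Marie showed that a discounted stochastic game with myopic follower strategies has a stationary strong Stackelberg equilibrium, and that value iteration and policy iteration converge to the leader's equilibrium payoff. This note gives a short, self-contained proof, with the same error bound. It covers finite or countable state spaces, finite action sets and bounded rewards, and the equilibrium is optimal among all feedback policies. The proof starts from the leader's best attainable payoff. A single comparison shows both that a stationary pair earns this payoff and that it is the fixed point of the Stackelberg operator. No fixed point theorem and no result on Markov decision processes is used.**

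## I. Introduction

This note concerns strong Stackelberg equilibrium (SSE) in a stochastic game (SG) between a *Leader*, player A, and a *Follower*, player B. The leader commits to a possibly randomized policy, and the follower replies knowing that policy. The horizon is infinite, and the game is

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B).$$

Throughout, the state space $\mathcal S$ is finite or countable, and the action sets $\mathcal A_s,\mathcal B_s$ are finite and nonempty. Actions $a,b$ in state $s$ pay $r_i^{a,b}(s)$ to player $i$ and lead to state $z$ with probability $Q^{a,b}(z|s)$. Rewards are bounded, and the discount factors $\beta_A,\beta_B$ lie in $[0,1)$.

Dynamic programming for SG goes back to Shapley [2]. For Stackelberg equilibrium, stationary policies do not suffice in general [3]. Bucarey, Ordóñez, Della Vecchia and Jean-Marie [1] singled out the games with *myopic follower strategies* (MFS). Their main result for these games has three parts:

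- The leader's operators are contractions of modulus $\beta_A$ [1, Theorem II.1].
- Value iteration converges to a fixed point, with error at most $\|r_A\|_\infty\beta_A^n/(1-\beta_A)$, and this point yields a stationary SSE [1, Theorem II.2 and the surrounding text].
- Policy iteration increases to the same point, and has reached it as soon as two successive values agree [1, Lemma II.3 and Theorem II.4].

They develop the theory at length in [4]. Zhong et al. [5] treat myopic followers over a finite horizon, and Kudo and Akimoto [6] study what remains true without MFS.

The usual route to such results first constructs a fixed point and then proves that it is the optimal payoff. Here both steps are replaced by Lemma II.3, and all three parts follow in a few lines.

The ingredients have earlier sources. The estimate in Theorem II.2 is Blackwell's [7], and the improvement argument is Howard's [8]. Maximizing jointly over a commitment and a reply underlies the linear programs of Conitzer and Sandholm [9]. The first assertion of Lemma II.1 is known from [4] (see [6, Section 5]), and the second has a finite-horizon counterpart in [5]. Lemma II.3 adapts an argument for Markov decision processes that I recall from Szepesvári's lecture notes [10]. Section III explains what the present proof saves.

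## II. Algorithms and main results

Let $\mathcal F(\mathcal S)$ be the space of bounded real functions on $\mathcal S$, with the supremum norm $\|\cdot\|$. Inequalities between functions hold state by state.

*Strategies* $f,g$ assign mixed actions $f(s)\in\mathbb P(\mathcal A_s)$ and $g(s)\in\mathbb P(\mathcal B_s)$ to each state. Rewards and transitions extend bilinearly to mixed actions. This gives reward vectors $r_i^{f,g}$, a stochastic matrix $Q^{f,g}$, and operators

$$T_i^{f,g}v=r_i^{f,g}+\beta_iQ^{f,g}v,\qquad i\in\{A,B\}.$$

*Feedback policies* are sequences of strategies $\pi=(f_0,f_1,\dots)$ and $\gamma=(g_0,g_1,\dots)$. Constant sequences are *stationary*. Write $\pi^t=(f_t,f_{t+1},\dots)$ for a tail, and likewise $\gamma^t$. As a function of the initial state, the payoff of player $i$ is

$$J_i(\pi,\gamma)=r_i^{f_0,g_0}+\sum_{t\ge1}(\beta_iQ^{f_0,g_0})\cdots(\beta_iQ^{f_{t-1},g_{t-1}})\,r_i^{f_t,g_t}.\tag{1}$$

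Directly from this series,

$$\|J_i(\pi,\gamma)\|\le\frac{\|r_i\|_\infty}{1-\beta_i},\qquad J_i(\pi,\gamma)=T_i^{f_0,g_0}J_i(\pi^1,\gamma^1).\tag{2}$$

The policy $\gamma$ is a *best response* to $\pi$ if it is optimal from every epoch and state. That is, $J_B(\pi^t,\gamma^t)\ge J_B(\pi^t,\gamma')$ for all $t$ and all feedback policies $\gamma'$.

A pair $(\pi^*,\gamma^*)$ is an *SSE* if $\gamma^*$ is a best response to $\pi^*$ and

$$J_A(\pi^*,\gamma^*)\ge J_A(\pi,\gamma)$$

for every feedback policy $\pi$ and every best response $\gamma$ to $\pi$. The case $\pi=\pi^*$ says that ties are resolved in the leader's favor.

### A. Myopic follower strategies

In state $s$, facing a mixed action $x$ and a continuation value $v_B\in\mathcal F(\mathcal S)$, the follower chooses $b\in\mathcal B_s$ to maximize

$$r_B^{x,b}(s)+\beta_B\sum_zQ^{x,b}(z|s)\,v_B(z).\tag{3}$$

The game has *MFS* if, for all $s$ and $x$, the chosen action does not depend on $v_B$. Define the nonempty compact sets

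$$K_s=\{(x,y)\in\mathbb P(\mathcal A_s)\times\mathbb P(\mathcal B_s):\ r_B^{x,y}(s)\ge r_B^{x,b}(s)\text{ for all }b\in\mathcal B_s\}.$$

**Lemma II.1.** *Under MFS, $\beta_BQ^{a,b}(z|s)$ does not depend on $b$. Moreover, $\gamma$ is a best response to $\pi$ if and only if $(f_t(s),g_t(s))\in K_s$ for all $t$ and $s$.*

*Proof.* Let $b$ be the action chosen against the pure action $a$ in state $s$, and let $b'\in\mathcal B_s$. Taking $v_B=\lambda\mathbf 1_{\{z\}}$ in (3) gives

$$r_B^{a,b}(s)-r_B^{a,b'}(s)+\lambda\beta_B\big(Q^{a,b}(z|s)-Q^{a,b'}(z|s)\big)\ge0\quad\text{for all }\lambda\in\mathbb R.$$

So the coefficient of $\lambda$ is zero, which is the first assertion.

Hence, for $i=B$, the matrices in (1) are nonnegative and independent of $\gamma$. A policy that always maximizes the follower's immediate reward therefore maximizes every term of $J_B(\pi^t,\cdot)$, for every $t$. Such a policy exists because each $\mathcal B_s$ is finite. Compared with it, a policy that fails to maximize at $(t,s)$ loses strictly in the first term of $J_B(\pi^t,\cdot)(s)$ and gains in no other term. ∎

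### B. Stackelberg operator and value iteration

Let $C=(C_s)$ be any family of nonempty compact sets $C_s\subseteq\mathbb P(\mathcal A_s)\times\mathbb P(\mathcal B_s)$. Define $T_C:\mathcal F(\mathcal S)\to\mathcal F(\mathcal S)$ by

$$(T_Cv)(s)=\max_{(x,y)\in C_s}\Big[r_A^{x,y}(s)+\beta_A\sum_zQ^{x,y}(z|s)\,v(z)\Big].\tag{4}$$

The bracket is bilinear in $(x,y)$, so the maximum is attained. Three choices of $C$ give all the leader's operators:

- $C_s=\{(f(s),g(s))\}$ gives $T_A^{f,g}$.
- $C_s=\{(x,y)\in K_s:x=f(s)\}$ defines $T_A^f$.
- $C_s=K_s$ defines the *Stackelberg operator* $T_A=\max_fT_A^f$.

Under MFS the last two are the operators of [1]. Indeed, by Lemma II.1, $(x,y)\in K_s$ exactly when $y$ is supported on maximizers of (3). Maximizing over these $y$ selects the reply best for the leader. By linearity this reply can be taken pure, and it is the response written $g(f)$ in [1].

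**Algorithm 1 (value iteration).** Set $v_A^0=0$ and $v_A^{n+1}=T_Av_A^n$.

**Theorem II.2.** *Every $T_C$, and in particular $T_A^f$ and $T_A$, is monotone and is a contraction of modulus $\beta_A$. Moreover, for $u,v\in\mathcal F(\mathcal S)$,*

$$u\le T_Cu\ \text{ and }\ v=T_Cv\quad\Longrightarrow\quad u\le v.\tag{5}$$

*Proof.* For any $u,v\in\mathcal F(\mathcal S)$, put $c=\sup_s(u(s)-v(s))$. Substituting $u\le v+c$ in (4) gives

$$T_Cu\le T_Cv+\beta_Ac.$$

The case $c\le0$ gives monotonicity. Using $c\le\|u-v\|$ and exchanging $u$ and $v$ gives the contraction. Under the hypotheses of (5), the display gives $c\le\beta_Ac$, so $c\le0$. ∎

Say that $(\pi,\gamma)$ *respects* $C$ if $(f_t(s),g_t(s))\in C_s$ for all $t$ and $s$. Set

$$w_C(s)=\sup\{J_A(\pi,\gamma)(s):(\pi,\gamma)\text{ respects }C\}.$$

By (2), $\|w_C\|\le\|r_A\|_\infty/(1-\beta_A)$.

**Lemma II.3.** *Let $(f(s),g(s))$ attain the maximum in (4) for $v=w_C$, at every state $s$. Then the stationary pair that repeats $(f,g)$ pays the leader $w_C$, and $w_C$ is the unique fixed point of $T_C$.*

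*Proof.* Write $w=w_C$ and $L=T_A^{f,g}$, so that $Lw=T_Cw$. Let $J$ be the leader's payoff under the stationary pair. By (2), $J=LJ$.

If $(\pi,\gamma)$ respects $C$, then so does its tail, and hence

$$J_A(\pi,\gamma)=T_A^{f_0,g_0}J_A(\pi^1,\gamma^1)\le T_A^{f_0,g_0}w\le T_Cw=Lw.$$

Taking the supremum gives $w\le Lw$. So $w\le J$, by (5) applied to $L$. But $J\le w$ by the definition of $w$. Therefore $w=J$, and $T_Cw=Lw=LJ=J=w$. Uniqueness follows from (5). ∎

**Theorem II.4.** *Suppose $\mathcal G$ has MFS, and put $v_A^*=w_K$.*

a) *The function $v_A^*$ is the unique fixed point of $T_A$ in $\mathcal F(\mathcal S)$, and for every $n$,*

$$\|v_A^*-v_A^n\|\le\frac{\|r_A\|_\infty\,\beta_A^n}{1-\beta_A}.$$

b) *A stationary SSE exists. It is obtained by repeating any $(f^*,g^*)$ that attains the maximum defining $T_Av_A^*$ in every state, and $g^*$ can be taken pure. The leader's payoff is $v_A^*$. The follower's payoff is the unique bounded solution of $v_B=T_B^{f^*,g^*}v_B$.*

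*Proof.* a) Lemma II.3 with $C=K$ gives the fixed point. By contraction, $\|v_A^*-v_A^n\|\le\beta_A^n\|v_A^*\|$, and the bound on $\|w_K\|$ completes the estimate.

b) By Lemma II.1, the pairs that respect $K$ are exactly those in which the follower plays a best response. The stationary pair is one of them. By Lemma II.3 it gives the leader the largest payoff among them, from every state. This is the definition of an SSE.

The follower's payoff solves the stated equation by (2). The difference $d$ of two bounded solutions satisfies $\|d\|\le\beta_B\|d\|$, so it vanishes. ∎

### C. Policy iteration

**Algorithm 2 (policy iteration).** Start from any strategy $f_0$. For $n=0,1,\dots$:

1. *Evaluation.* Let $u_n$ be the fixed point of $T_A^{f_n}$.
2. *Improvement.* Choose $f_{n+1}$ with $T_A^{f_{n+1}}u_n=T_Au_n$.

Evaluation is well defined by Lemma II.3. Improvement is possible because the maximum in (4) is attained.

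**Theorem II.5.** *Suppose $\mathcal G$ has MFS. Then $u_n\uparrow v_A^*$, and*

$$\|v_A^*-u_{n+1}\|\le\beta_A\|v_A^*-u_n\|.\tag{6}$$

*If $u_n=u_{n+1}$ for some $n$, then $u_n=v_A^*$.*

*Proof.* We have $u_n=T_A^{f_n}u_n\le T_Au_n=T_A^{f_{n+1}}u_n$. Applying (5) to $T_A$ and to $T_A^{f_{n+1}}$ gives $u_n\le v_A^*$ and $u_n\le u_{n+1}$, for every $n$. By monotonicity,

$$u_{n+1}=T_A^{f_{n+1}}u_{n+1}\ge T_A^{f_{n+1}}u_n=T_Au_n.$$

Thus $0\le v_A^*-u_{n+1}\le T_Av_A^*-T_Au_n$, and contraction gives (6). Since $\beta_A<1$, both the convergence and the last assertion follow from (6). ∎

This proves all three parts of the result of [1]. Lemma II.3 of [1] is the implication (5) for $T_A^f$.

### D. Ties and the general case

The notation $g(f)$ of [1] suppresses a dependence. When the follower affects transitions, the tied reply that favors the leader can depend on her continuation value. Formula (4) accounts for this.

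One may instead read $g(f)$ as a selection fixed in advance. In that case take its graph as $C_s$ for $T_A$, and a singleton for $T_A^f$. Compactness was used only to attain maxima. So, provided the maximum defining $T_A$ exists, as [1] presupposes, Theorems II.2, II.4(a) and II.5 hold with the same proofs and with $v_A^*=w_C$. Only the equilibrium assertion needs ties to be resolved by the leader's total payoff.

MFS enters only through Lemma II.1. In a general game, the follower's best action today depends on the leader's later strategies. Best responses then need not be described by a family $C$, and the argument makes no claim about such games.

## III. Comparison with earlier proofs

The statements in [1] follow the classical contraction route. Light [11] gives a short modern version of that route for one decision maker. Carried out for the game, it differs from the present proof as follows.

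| Step | Contraction route | This note |
|---|---|---|
| A fixed point exists | Completeness and Banach's theorem | Lemma II.3 |
| It is the optimal payoff, and a stationary pair attains it | A separate verification, by iteration and a limit | The same lemma |
| The comparison (5) | Monotone iteration and a limit | $c\le\beta_Ac$ |
| The follower's policy is optimal | Optimality theory for his decision process | Termwise maximization of (1) |

Order-theoretic treatments of dynamic programming [12], [13] also avoid Banach's theorem, but they use an order-theoretic fixed point theorem in its place.

The closest argument is the one I recall from [10]. It obtains the Bellman equation from a greedy policy, starting from the supremum over stationary policies. A second step, using occupancy measures, then handles nonstationary policies. Lemma II.3 needs no second step, because the class of all pairs respecting $C$ is closed under taking tails. Letting $C$ vary also gives the fixed point of $T_A^f$, an operator that tie-breaking can make nonlinear.

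This comparison has one limit. The paper [1] prints no proofs, and I have relied on the abstract of [4] and on its description in [6], so I have not compared with [4] line by line. The simplification claimed is the removal of the steps listed above. The individual inequalities are classical.

## IV. Conclusions and future work

Under MFS, the follower's optimality is a separate compact constraint at each state and epoch. The leader's best payoff under that constraint satisfies $w\le T_Aw$, and a maximizing stationary pair turns this inequality into an equality. This gives the equilibrium among feedback policies and the fixed point together, and the convergence of both algorithms follows.

It would be useful to know which other games have best responses described by such a constraint, since Lemma II.3 gives each of them a stationary SSE.

## References

[1] V. Bucarey, F. Ordóñez, E. Della Vecchia, and A. Jean-Marie, "Solving strong Stackelberg equilibrium in stochastic games."

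[2] L. S. Shapley, "Stochastic games," *Proceedings of the National Academy of Sciences*, vol. 39, no. 10, pp. 1095–1100, 1953.

[3] Y. Vorobeychik and S. Singh, "Computing Stackelberg equilibria in discounted stochastic games (corrected version)," in *AAAI*, 2012.

[4] V. Bucarey, E. Della Vecchia, A. Jean-Marie, and F. Ordóñez, "Stationary strong Stackelberg equilibrium in discounted stochastic games," *IEEE Transactions on Automatic Control*, 2022. Earlier version: INRIA Research Report RR-9271, 2019.

[5] H. Zhong, Z. Yang, Z. Wang, and M. I. Jordan, "Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers?" arXiv:2112.13521.

[6] M. Kudo and Y. Akimoto, "Policy iteration for two-player general-sum stochastic Stackelberg games," arXiv:2405.06689.

[7] D. Blackwell, "Discounted dynamic programming," *Annals of Mathematical Statistics*, vol. 36, no. 1, pp. 226–235, 1965.

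[8] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[9] V. Conitzer and T. Sandholm, "Computing the optimal strategy to commit to," in *Proceedings of the 7th ACM Conference on Electronic Commerce*, 2006, pp. 82–90.

[10] C. Szepesvári, "The fundamental theorem," lecture notes on reinforcement learning theory, University of Alberta. Cited from memory.

[11] B. Light, "The principle of optimality in dynamic programming: A pedagogical note," arXiv:2302.08467.

[12] T. Kamihigashi, "Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence," *Economic Theory*, vol. 56, pp. 251–273, 2014.

[13] T. J. Sargent and J. Stachurski, "Dynamic programs on partially ordered sets," arXiv:2308.02148.
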